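\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\en}{\mathrm{en}}

\begin{document}

\title{Limits of Hierarchical Task Decomposition for Cooperative Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large team is easier to design when its task can be handed down through smaller and smaller groups. Karimadini and Lin proposed such a hierarchy for deterministic task automata: agents are split off one at a time by natural projection, and each split is checked by a two-agent bisimilarity test. The method is sound, but it is known to fail on a three-agent example. This paper determines when it can be relied on and what it costs. The first question is how many groups one split must be allowed to create. For every connected pattern of event sharing, with no limit on the number of events, the least number that serves all decomposable tasks is shown to be exactly $\max\{2,m\}$, where $m$ is the number of maximal local event sets. The second question is how to find a successful order of splits for $n$ agents. This takes polynomial time if every event has at most two owners and the local tasks are bisimilar to deterministic automata. With three owners it is NP-complete, and it is NP-hard to distinguish tasks that have such an order from tasks that force a split into at least $n-n^{\epsilon}$ groups. For unrestricted sharing, $2^n$ tests suffice, and a deterministic search that sees the task only through tests needs $(1-o(1))2^n$ of them. Under the strong exponential time hypothesis, the base $2$ is also optimal for the running time. A ten-state task for three robots illustrates the obstruction.
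\end{abstract}

\section{Introduction}

Top-down design of a multi-agent system starts from one specification for the whole team and derives a subtask for each member. Its appeal is that local controllers can then be built separately, with the global behavior guaranteed by construction. The price is that the subtasks must be shown to add up to the original task, and their composition grows quickly with the size of the team.

Karimadini and Lin \cite{KL} formalized this approach for a task given as a deterministic automaton. The subtasks are its natural projections onto the local event sets, and the task is decomposable if their parallel composition is bisimilar to it. For $n$ agents they proposed a hierarchical algorithm. It finds an agent that can be split from the others by a two-agent test, and repeats the step on the task of the remaining group. The algorithm makes $O(n^2)$ tests, and its success proves decomposability. Whether it can succeed on every decomposable task was left open in \cite[Remark 3]{KL}.

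The closest earlier result is by the same authors \cite[Example 1]{KL2}. They gave a decomposable task for three agents on which the first split succeeds and the second does not. This leaves open which teams are affected, whether splits into a few larger groups repair the method, and how a successful order can be found when there is one. Other related work falls into two classes. The first concerns decomposition in a single step. It includes the characterizations of Morin \cite{Morin} and of Castellani, Mukund and Thiagarajan \cite{CMT}, and the complexity results of Heljanko and \c{S}tef\u{a}nescu \cite{HS}. The second concerns stepwise decomposition of languages and relations. Lin, Masopust, Wonham and Su \cite{LMWS} study when language decomposability can be replaced, for all languages at once, by tests with fewer alphabets, and give ring-like distributions where it cannot. For relational databases, Beeri, Fagin, Maier and Yannakakis \cite{BFMY} showed that monotone sequential joins exist exactly for acyclic schemes. One might therefore expect hierarchical task decomposition to work at least on lines and trees of agents.

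In this paper we show that it does not, and we give matching bounds for the method. For every connected architecture with $m$ maximal local event sets, splits into $\max\{2,m\}$ groups are always sufficient and sometimes necessary (Theorem \ref{T1}). The lower bound applies to all tests with fewer than $m$ groups, whether or not the groups are disjoint or nested. We then consider the search for a successful order. It is polynomial when events have at most two owners and the local tasks are bisimilar to deterministic automata (Theorem \ref{T2}). With three owners it is NP-complete, with a nearly maximal approximation gap (Theorem \ref{T3}). For unrestricted sharing, the optimal worst-case number of tests for a deterministic search is $(1-o(1))2^n$, and the strong exponential time hypothesis excludes a running time with a smaller base (Theorem \ref{T4}). The lower bounds in these four theorems hold for minimal automata with deterministic local tasks.

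Section \ref{S2} fixes the notation and states the two problems. Section \ref{S3} solves the first and Section \ref{S4} the second. Section \ref{S5} gives a three-robot example, and Section \ref{S6} concludes. All lemmas are proved in the Appendix.

\section{Problem formulation}\label{S2}

Automata are finite, have one initial state, and are restricted to their accessible part. They may be nondeterministic. We write $L(A)$ for the set of strings that $A$ can execute, $\en(x)$ for the set of events enabled at a state $x$, and $\cong$ for bisimilarity. In a parallel composition, an event is executed jointly by all components whose event sets contain it, while the others stay still. Composition is commutative and associative, and it preserves bisimilarity \cite[Lemmas 4 and 5]{KL}.

\begin{definition}(Task and Coalition)
A task for a team $N$ of $n\ge 2$ agents is a deterministic automaton $A=(Q,q_0,E,\delta)$ with local event sets $E_i$, $i\in N$, whose union is $E$. The owners of $e$ form the set $o(e)=\{i: e\in E_i\}$. A coalition is a nonempty set $B\subseteq N$, and $E_B=\bigcup_{i\in B}E_i$. Events outside $E_B$ are hidden from $B$.
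\end{definition}

\begin{definition}(Natural Projection, \cite{KL,Morin})
Write $q\sim_B q'$ if $q$ and $q'$ are joined by a path of transitions hidden from $B$, each traversed in either direction. The automaton $P_B=P_B(A)$ has event set $E_B$, the classes $[q]_B$ as states, and initial state $[q_0]_B$. It has an $e$-transition from $[q]_B$ to $[q']_B$ whenever $e\in E_B$ and $\delta(q,e)=q'$. On strings, $p_B$ erases the hidden events. We write $i$ for $\{i\}$ in subscripts.
\end{definition}

Note that $P_B=A$ if $E_B=E$. If $E_C\subseteq E_B$, then projecting $P_B$ onto $E_C$ gives $P_C$.

\begin{definition}(Test and Decomposability)
A test of arity $k$ is a list of coalitions $B_1,\dots,B_k$, which may overlap. With $B$ denoting their union, the test passes if
\[
P_B\cong P_{B_1}\parallel\cdots\parallel P_{B_k}.
\]
A coalition $B$ is decomposable if $P_B\cong{\parallel_{i\in B}}P_i$. The task is decomposable if $N$ is.
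\end{definition}

\begin{definition}(Hierarchy and Chain)
A partition tree is a rooted tree of coalitions whose root is $N$, whose leaves are singletons, and whose inner nodes are each partitioned by two or more children. It is a hierarchy if the children of every inner node form a test that passes. Its fan-out is the largest number of children of a node. A chain is a hierarchy of fan-out $2$ in which every inner node has a singleton child.
\end{definition}

Chains are the successful runs of the algorithm of \cite{KL}. That paper expresses the two-agent test through four conditions $DC1$--$DC4$. We work with the bisimilarity itself, and no proof below depends on those conditions.

\begin{lemma}\label{Ltree}
A partition of $B$ into decomposable coalitions passes its test if and only if $B$ is decomposable. Consequently, a partition tree is a hierarchy if and only if all its nodes are decomposable. A chain exists if and only if $N$ has an ordering whose nonempty prefixes are all decomposable.
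\end{lemma}

An automaton is \emph{determinate} if any two states reached by the same string enable the same events. This means that it is bisimilar to a deterministic automaton, which is what $DC4$ requires of the local tasks. A coalition $B$ \emph{allows} $e\in E_B$ at $q$ if some state in $[q]_B$ enables $e$. The next lemma adapts the separation conditions of \cite{Morin,CMT} to coalitions.

\begin{lemma}\label{Llocal}
Let every $P_i$ be determinate. Then $B$ is decomposable if and only if, for all $q\in Q$ and $e\in E_B$,
\begin{equation}\label{crit}
\text{every } i\in B\cap o(e) \text{ allows } e \text{ at } q\quad\Longrightarrow\quad B \text{ allows } e \text{ at } q .
\end{equation}
\end{lemma}

A lower bound is more convincing if it cannot be removed by tidying up the task. We therefore use the following class.

\begin{definition}(Strong Decomposability)
A task is strongly decomposable if it is decomposable, every $P_i$ is deterministic, and it is minimal, that is, distinct states generate distinct languages.
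\end{definition}

Such a task is even isomorphic to the composition of its local tasks. The map $q\mapsto([q]_i)_{i\in N}$ is onto because both automata are deterministic with the same language, and it is one-to-one by minimality.

Every decomposable task has the flat hierarchy of fan-out $n$, which saves no work. This leads to two problems.

\begin{problem}\label{P1}
For a given pattern of event sharing, what is the least fan-out that suffices for all decomposable tasks? When do all of them have a chain?
\end{problem}

\begin{problem}\label{P2}
For a given task, how many tests and how much time are needed to decide whether it has a chain?
\end{problem}

\section{The fan-out required by an architecture}\label{S3}

\begin{definition}(Architecture)
An architecture is a family $\cH$ of nonempty subsets of $N$, called channels, that covers $N$. It is connected if any two channels are joined by a sequence of channels in which neighbors intersect. A task is on $\cH$ if $\{o(e):e\in E\}=\cH$; a channel may carry any number of events. The view of a coalition $B$ is $\cH_B=\{\gamma\in\cH:\gamma\cap B\neq\emptyset\}$. We write $m(\cH)$ for the number of distinct inclusion-maximal sets among the views $\cH_i$, $i\in N$.
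\end{definition}

For a task on $\cH$, we have $E_B\subseteq E_C$ exactly when $\cH_B\subseteq\cH_C$. Thus $m(\cH)$ is the number of maximal local event sets.

A projection may be nondeterministic, and may then refuse a legal event. Call $B$ \emph{faithful} if, whenever $se\in L(A)$ with $e\in E_B$, every state of $P_B$ reached by $p_B(s)$ enables $e$.

\begin{lemma}\label{Lfaith}
A test $B_1,\dots,B_k$ whose union $B$ has $E_B=E$ passes if and only if every $B_j$ is faithful and $L({\parallel_j}P_{B_j})\subseteq L(A)$.
\end{lemma}

Obstructions can be combined by running them side by side.

\begin{lemma}\label{Lprod}
Let $A=A^1\parallel\cdots\parallel A^r$, where the $A^l$ are tasks for $N$ with pairwise disjoint event sets. A test passes for $A$ if and only if it passes for every $A^l$. If every $A^l$ is strongly decomposable, so is $A$.
\end{lemma}

We need two obstructions. For a nonempty event set $Z$, the \emph{guard} $G(Z)$ has states $0$ and $1$, starts in $0$, and has one transition from $0$ to $1$ for each event of $Z$. Let $U(Z)$ be the one-state task with a loop for each event of $Z$. It is strongly decomposable and passes every test.

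\begin{lemma}\label{Lguard}
A test $B_1,\dots,B_k$ with union $B$ fails for $G(Z)$ if and only if $Z\subseteq E_B$ and $Z\not\subseteq E_{B_j}$ for all $j$. If some agent owns all of $Z$, then $G(Z)$ is strongly decomposable.
\end{lemma}

A guard forces some group to see enough. The second obstruction, which is the main construction of this section, penalizes a group that sees more than any single agent does without seeing everything.

\begin{lemma}\label{Ltrap}
Let $\cH$ be connected, and let $\cF\subsetneq\cH$ be contained in no $\cH_i$. There is a strongly decomposable task $T_{\cF}$ on $\cH$ for which no coalition with view $\cF$ is faithful.
\end{lemma}

These lemmas lead to the solution of Problem \ref{P1}.

\begin{theorem}\label{T1}
Let $\cH$ be a connected architecture and let $m=m(\cH)$.
\begin{enumerate}
\item Every decomposable task on $\cH$ has a hierarchy of fan-out at most $\max\{2,m\}$. If $m\le2$, it has a chain.
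\item If $m\ge2$, there are tasks $A^+$ and $A^-$ on $\cH$, with the same local event sets, such that $A^+$ is strongly decomposable, $A^-$ is not decomposable, and every test of arity less than $m$ has the same outcome for both. Every hierarchy for $A^+$ has fan-out at least $m$.
\end{enumerate}
In particular, all decomposable tasks on $\cH$ have a chain if and only if $m\le 2$.
\end{theorem}

\begin{IEEEproof}
1) Let $M$ consist of $m$ agents, one for each maximal event set, and let $M\subseteq B\subseteq N$. Then $E_B=E$. By Lemma \ref{Lfaith}, every single agent is faithful. Each agent $k$ has $E_k\subseteq E_i$ for some $i\in M$. Since $P_k$ is then a projection of $P_i$, the condition $p_i(s)\in L(P_i)$ implies $p_k(s)\in L(P_k)$. Hence
\[
L({\parallel_{i\in B}}P_i)=L({\parallel_{i\in N}}P_i)=L(A),
\]
and $B$ is decomposable by Lemma \ref{Lfaith}. Split off the agents outside $M$ one at a time and then, if $m\geq2$, split $M$ into singletons. By Lemma \ref{Ltree} this is a hierarchy, and it is a chain if $m\le2$.

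2) For each agent $i$, let $Z_i$ contain one new event on each channel of $\cH_i$. Let $A$ be the composition, on disjoint event sets, of the guards $G(Z_i)$ and of all the tasks $T_{\cF}$ of Lemma \ref{Ltrap}. By Lemmas \ref{Lprod}--\ref{Ltrap}, $A$ is a strongly decomposable task on $\cH$.

Call a test $B_1,\dots,B_k$ \emph{critical} if its union has view $\cH$ but no $B_j$ does. We claim that a critical test that passes for $A$ has $k\ge m$. The test passes for every $T_{\cF}$, so each $B_j$ is faithful for every $T_{\cF}$ by Lemma \ref{Lfaith}. By Lemma \ref{Ltrap}, each $\cH_{B_j}$ is therefore contained in the view of a single agent. Now let $\cH_i$ be a maximal view. The test passes for $G(Z_i)$, so $\cH_i\subseteq\cH_{B_j}$ for some $j$, and maximality gives $\cH_i=\cH_{B_j}$. All $m$ maximal views thus occur among the $\cH_{B_j}$, which proves the claim.

Let $Z$ contain one new event on each channel of $\cH$, and put
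\[
A^+=A\parallel U(Z),\qquad A^-=A\parallel G(Z).
\]
The task $A^+$ is strongly decomposable. By Lemma \ref{Lguard}, the tests that fail for $G(Z)$ are exactly the critical ones. As $m\ge2$, the list of all singletons is critical, so $A^-$ is not decomposable. A critical test of arity less than $m$ fails for $A$, and hence for both tasks. A noncritical test has the same outcome for $A^+$ and $A^-$ as for $A$. Finally, a hierarchy for $A^+$ of fan-out less than $m$ would also be a hierarchy for $A^-$, contrary to Lemma \ref{Ltree}.
\end{IEEEproof}

\begin{remark}
If every agent has a private channel, then $m=n$, and the flat hierarchy is the only hierarchy for $A^+$. This applies to a line of agents in which only neighbors share events, so acyclicity does not help. The reason is that projection merges states along hidden transitions in both directions. Each member of a coalition may merge two states that the coalition keeps apart, and the coalition may then have to guess between them.
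\end{remark}

\section{The cost of finding a chain}\label{S4}

Even when the architecture gives no guarantee, a particular task may have a chain. In this section the task and its local event sets form the input, and $|A|$ denotes their total size. Pairwise sharing imposes a useful structure on the decomposable coalitions.

\begin{lemma}\label{Lcap}
Suppose that every event has at most two owners and every $P_i$ is determinate. Then a nonempty intersection of two decomposable coalitions is decomposable.
\end{lemma}

The usual greedy argument for intersection-closed families now applies. The algorithm below differs from that of \cite{KL} in what it checks: it asks whether the remaining coalition is decomposable, which is more than asking whether the current split passes.

\begin{algorithm}\label{Alg}(Chain Search for Pairwise Sharing)
\begin{enumerate}
\item Put $B=N$. If $B$ violates (\ref{crit}), report that there is no chain.
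\item While $|B|>1$, find $i\in B$ such that $B\setminus\{i\}$ satisfies (\ref{crit}), and remove $i$ from $B$. If there is no such $i$, report that there is no chain.
\item Output the order of removal.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T2}
If every event has at most two owners and every $P_i$ is determinate, then Algorithm \ref{Alg} runs in polynomial time and finds a chain whenever one exists.
\end{theorem}

\begin{IEEEproof}
Condition (\ref{crit}) is checked by computing connected components. Any output is a chain by Lemmas \ref{Ltree} and \ref{Llocal}. Suppose that there are decomposable coalitions $C_1\subset\dots\subset C_n=N$ with $|C_t|=t$. Let $B$ be decomposable with $|B|\ge2$. The numbers $|B\cap C_t|$ rise from at most $1$ to $|B|$ in steps of at most $1$, so one of them equals $|B|-1$. That intersection is decomposable by Lemma \ref{Lcap}. Hence the algorithm never gets stuck.
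\end{IEEEproof}

A third owner destroys this structure. Let $N=\{0\}\cup V$ with $0\notin V$, and call agent $0$ the hub. A \emph{rule} $I\Rightarrow J$ consists of disjoint nonempty sets $I,J\subseteq V$. A set $S$ \emph{obeys} it if $I\not\subseteq S$ or $J\cap S\ne\emptyset$.

\begin{lemma}\label{Lrule}
For every nonempty set $\cR$ of rules there is a strongly decomposable task $A_{\cR}$ with the following properties.
\begin{enumerate}
\item A coalition with at least two members is decomposable if and only if it is $\{0\}\cup S$ for a set $S\subseteq V$ that obeys all rules.
\item Every event has at most $1+\max_{\cR}|J|$ owners.
\item The task can be built in time polynomial in $n+\sum_{\cR}2^{|I|+|J|}$.
\end{enumerate}
\end{lemma}

By Lemma \ref{Ltree}, $A_{\cR}$ has a chain exactly when $V$ has an ordering whose prefixes all obey $\cR$.

\begin{theorem}\label{T3}
Deciding whether a task has a chain is NP-complete. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish tasks that have a chain from tasks whose hierarchies all have fan-out at least $\max\{3,n-n^{\epsilon}\}$. Both statements hold for strongly decomposable tasks in which every event has at most three owners.
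\end{theorem}

\begin{IEEEproof}
A chain is verified by $n-1$ tests of arity two. Each compares automata with at most $|Q|^2$ states, and bisimilarity is decidable in polynomial time \cite{KS}. So the problem is in NP.

Let $\varphi$ be a 3-CNF formula with $v\ge1$ variables. Let $V$ consist of the $2v$ literals and a set $W$ of $(2v)^{\lceil1/\epsilon\rceil}$ further agents. For all distinct $w,w'\in W$, all variables $x$ and all clauses $C$, take the rules
\[
\{w\}\Rightarrow\{x,\bar x\},\qquad \{w\}\cup\{\bar\ell:\ell\in C\}\Rightarrow\{w'\}.
\]
The task $A_{\cR}$ is built in polynomial time and has at most three owners per event.

Suppose that $\varphi$ has a satisfying assignment. List the true literals, then $W$, then the false literals. A prefix that misses $W$ obeys every rule. Any longer prefix contains a literal of each variable, so it obeys the rules of the first kind. It obeys those of the second kind because it either contains no false literal or contains all of $W$. Thus there is a chain.

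Next let $S$ obey $\cR$, with $w\in S\cap W$ and $w'\in W\setminus S$. For each variable, choose one of its literals in $S$ and make it true. Every clause has a literal $\ell$ with $\bar\ell\notin S$, and this $\ell$ was chosen. So $\varphi$ is satisfiable.

Suppose now that $\varphi$ is unsatisfiable, and take the lowest node of a hierarchy that contains $W$. It is an inner node, so it contains the hub. Its child with the hub does not contain all of $W$, and by the preceding paragraph it contains none of $W$. Its other children are singletons by Lemma \ref{Lrule}. The node therefore has at least $|W|+1=n-2v\ge\max\{3,n-n^\epsilon\}$ children.
\end{IEEEproof}

It remains to determine the exponential cost. The strong exponential time hypothesis (SETH) \cite{IP} states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O((2-\epsilon)^v)$. We also use a result from extremal set theory. A family $\cK$ of subsets of $V$ is a \emph{cutset} if every ordering of $V$ has a prefix, possibly empty, in $\cK$. F\"uredi, Griggs and Kleitman \cite{FGK} proved that there are inclusion-minimal cutsets with $(1-o(1))2^{|V|}$ members as $|V|\to\infty$.

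\begin{theorem}\label{T4}
Consider the problem of deciding whether a task has a chain, with no bound on the number of owners of an event.
\begin{enumerate}
\item It can be solved with at most $2^n-n-1$ tests of arity two, in time $2^n|A|^{O(1)}$.
\item A deterministic procedure that knows the local event sets, but otherwise learns about the task only from the outcomes of tests of any arity, needs $(1-o(1))2^n$ tests in the worst case.
\item Under SETH, no algorithm solves it in time $(2-\epsilon)^n|A|^{O(1)}$ for any $\epsilon>0$.
\end{enumerate}
Both lower bounds hold for strongly decomposable tasks.
\end{theorem}

\begin{IEEEproof}
1) Mark the singletons and visit the other coalitions $B$ in order of size. If $B\setminus\{i\}$ is marked for some $i\in B$, choose one such $i$, run the test $\{i\},B\setminus\{i\}$, and mark $B$ if it passes. By induction and Lemma \ref{Ltree}, marked coalitions are decomposable, and the test passes exactly when $B$ is decomposable, whichever $i$ was chosen. So $B$ is marked exactly when it has an ordering with decomposable prefixes. A chain exists if and only if $N$ is marked.

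2) Partition $N$ into $H$ and $V$ with $|H|=\lfloor n/2\rfloor$. Take a minimal cutset $\cK$ on $V$ as in \cite{FGK}. For large $n$ it has more than one member, so it contains neither $\emptyset$ nor $V$. Put
\[
\cX=\{C\subseteq N:\ |C|\ge2,\ \text{and } C\cap H=\emptyset \text{ or } C\cap V\in\cK\}.
\]
For $C\in\cX$, let $Z_C$ contain one new event for each $i\in C$, with owners $\{i\}\cup(N\setminus C)$. A coalition owns all of $Z_C$ exactly when it is not a proper subset of $C$. By Lemma \ref{Lguard}, only tests with union $C$ can fail for $G(Z_C)$, and $C$ is not decomposable for it. Since $C\neq N$, this guard is strongly decomposable. So $A={\parallel_{C\in\cX}}G(Z_C)$ is strongly decomposable, and $\cX$ is exactly its family of indecomposable coalitions.

The task $A$ has no chain. If an ordering of $N$ begins with two members of $V$, they form a set in $\cX$. Otherwise, every nonempty prefix of the induced ordering of $V$ is $C\cap V$ for a prefix $C$ with $|C|\ge2$, and one of these sets lies in $\cK$.

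Now let $C\cap H\neq\emptyset$ and $C\cap V\in\cK$. Obtain $A_C$ from $A$ by replacing $G(Z_C)$ with $U(Z_C)$. By minimality of $\cK$, some ordering of $V$ has $C\cap V$ as its only prefix in $\cK$. List $C\cap H$, then $V$ in this order, then $H\setminus C$. The only prefix of this list in $\cX$ is $C$, so $A_C$ has a chain. The tasks $A$ and $A_C$ are both strongly decomposable, and they agree on all tests whose union is not $C$. On input $A$, a correct procedure must therefore make a test with union $C$ for each such $C$. There are $(2^{|H|}-1)|\cK|=(1-o(1))2^n$ of them.

3) Take a $k$-CNF formula on $v$ variables, without repeated or tautological clauses. Let $C^+$ and $C^-$ be the sets of variables that occur positively and negatively in a clause $C$. Let $V$ consist of the variables and two agents $w,w'$, with the rules
\[
\{w'\}\Rightarrow\{w\},\qquad \{w\}\cup C^-\Rightarrow\{w'\}\cup C^+\quad\text{for each clause } C.
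\]
If all prefixes of an ordering obey these rules, then the prefix ending in $w$ omits $w'$. Making exactly its variables true satisfies every clause. Conversely, a satisfying assignment gives such an ordering: list the true variables, then $w$, then $w'$, then the rest. Here $n=v+3$, and for fixed $k$ the task $A_{\cR}$ is built in time polynomial in $v$. An algorithm as in the statement would thus solve $k$-SAT in time $O((2-\epsilon/2)^v)$ for every $k$.
\end{IEEEproof}

The hardness of the search is not peculiar to bisimilarity or to projection by merging states. Call $B$ \emph{separable} \cite{WH} if $p_B(L(A))={\parallel_{i\in B}}\,p_i(L(A))$.

\begin{lemma}\label{Llang}
For every nonempty set $\cR$ of rules one can build, within the time bound of Lemma \ref{Lrule}, a task whose separable coalitions are exactly the decomposable coalitions of $A_{\cR}$.
\end{lemma}

Lemma \ref{Ltree} holds for languages with the same proof, so the two reductions from satisfiability carry over.

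\begin{corollary}
Define tests and hierarchies with $p_B(L(A))$ in place of $P_B$ and equality in place of $\cong$. With no bound on the number of owners, the NP-hardness statements of Theorem \ref{T3} and part 3 of Theorem \ref{T4} hold for tasks in which $N$ is separable.
\end{corollary}

\section{Example}\label{S5}

In the robot team of \cite{KL}, each of the three robots has private events, and some events are shared by all three. Hence $m=3$, and by Theorem \ref{T1} some decomposable task on that architecture has no chain. A small task shows the effect using only these two kinds of event.

Robot $k\in\{1,2,3\}$ has a private move $e_k$. The events $g_1,g_2,g_3,a,b$ belong to all robots. Event $g_k$ appoints robot $k$ to hold a door, $b$ is a delivery through the door, and $a$ is a status report. Deliveries must stop once the appointed robot moves. The task has ten states: $q_0$, and $u_k,v_k,v_k'$ for $k=1,2,3$. We put $\delta(q_0,g_k)=u_k$, and the remaining transitions are as follows.
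\begin{center}
\begin{tabular}{c|cccc}
 & $e_k$ & $e_i$, $i\ne k$ & $a$ & $b$\\ \hline
$u_k$ & $v_k$ & $u_k$ & $u_k$ & $u_k$\\
$v_k$ & -- & $v_k$ & $v_k'$ & --\\
$v_k'$ & -- & $v_k$ & $v_k'$ & --
\end{tabular}
\end{center}

The classes of robot $k$ are $\{q_0\}$, $\{u_k\}$, $\{v_k,v_k'\}$, and $\{u_i,v_i,v_i'\}$ for each $i\ne k$. Each $P_k$ is deterministic. Every robot distinguishes $q_0$ from all other states, and robot $k$ allows neither $e_k$ nor $b$ at $v_k$ or $v_k'$. So the task is decomposable by Lemma \ref{Llocal}.

Now let $B$ consist of the two robots other than $k$. It has the classes $\{u_k,v_k\}$ and $\{v_k'\}$. The string $g_kab$ is legal, but $g_ka$ can take $P_B$ to $\{v_k'\}$, where $b$ is disabled. Thus no pair of robots is faithful, and by Lemma \ref{Lfaith} the hierarchical algorithm cannot take even its first step.

In this example $v_k$ and $v_k'$ generate the same language. Lemma \ref{Ltrap} obtains the same effect with a minimal automaton and without needing an event shared by the whole team.

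\section{Conclusion}\label{S6}

The paper has determined the reach of hierarchical task decomposition. On a connected architecture, the fan-out needed for all decomposable tasks is exactly $\max\{2,m\}$. For a given task with determinate local tasks, the search for a chain is polynomial with two owners per event and NP-complete with three. With unrestricted sharing, a deterministic search by tests alone must in the worst case examine almost every coalition.

The tasks used in Theorem \ref{T3} and in part 3 of Theorem \ref{T4} have polynomial size. Those used in Theorem \ref{T1} and in part 2 of Theorem \ref{T4} can be doubly exponential in the number of channels and of agents, respectively, and we have not tried to minimize them. We also leave open whether Theorem \ref{T2} holds without determinacy.

\section{Appendix}

\subsection{Proof for Lemma \ref{Ltree}}
If decomposable coalitions $B_1,\dots,B_k$ partition $B$, then ${\parallel_j}P_{B_j}\cong{\parallel_{i\in B}}P_i$. This gives the first statement. The second follows by induction from the leaves. The third is the case of chains, with the agents listed in reverse order of removal.

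\subsection{Proof for Lemma \ref{Llocal}}
Let $\Pi={\parallel_{i\in B}}P_i$. A composition of determinate automata is determinate, so $\Pi$ is. The map $\theta([q]_B)=([q]_i)_{i\in B}$ preserves the initial state and the transitions. Hence $\en(x)\subseteq\en(\theta(x))$, and every string that reaches $x$ in $P_B$ reaches $\theta(x)$ in $\Pi$. Condition (\ref{crit}) says that $\en(x)=\en(\theta(x))$ for all $x$.

Suppose that this holds. If one string reaches $x$ in $P_B$ and $z$ in $\Pi$, then $\en(x)=\en(\theta(x))=\en(z)$. Such pairs $(x,z)$ therefore form a bisimulation. Conversely, let $P_B\cong\Pi$ and let $s$ reach $x$. Then $x$ is bisimilar to some $z$ reached by $s$, and $\en(x)=\en(z)=\en(\theta(x))$.

\subsection{Proof for Lemma \ref{Lfaith}}
Here $P_B=A$. Let $\Pi={\parallel_j}P_{B_j}$. Since $A$ is deterministic, $A\cong\Pi$ holds exactly when, for every $s\in L(A)$, every state of $\Pi$ reached by $s$ enables precisely the events $e$ with $se\in L(A)$.

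The states reached by $s$ are all the tuples $(x_j)$ in which each $x_j$ is reached by $p_{B_j}(s)$. For $s\in L(A)$ there is at least one choice of each $x_j$. Hence all these tuples enable all legal events exactly when every $B_j$ is faithful. By induction on the length of strings, they enable no other events exactly when $L(\Pi)\subseteq L(A)$.

\subsection{Proof for Lemma \ref{Lprod}}
A transition of $A$ affects one coordinate and does not depend on the others. So $\sim_B$ is the product of the corresponding relations of the factors, and $P_B(A)={\parallel_l}P_B(A^l)$. Each side of a test for $A$ is thus the composition of the corresponding sides for the $A^l$. If the test passes for all factors, it passes for $A$. Conversely, deleting on both sides all transitions whose events do not belong to $A^l$ preserves bisimilarity, and leaves the two sides of the test for $A^l$.

Decomposability and the determinism of the $P_i$ are therefore inherited by $A$. If the factors are minimal, two states that differ in coordinate $l$ are separated by a string of events of $A^l$.

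\subsection{Proof for Lemma \ref{Lguard}}
If $Z\subseteq E_B$, then $P_B=G(Z)$. Otherwise a hidden event merges the two states, and $P_B$ is one state with a loop for each of its events. So if $Z\not\subseteq E_B$, both sides of the test are the same one-state automaton. If $Z\subseteq E_B$, the right side is $G(Z)$ when some $E_{B_j}$ contains $Z$, and it is $U(Z)\not\cong G(Z)$ otherwise. The last statement follows because $G(Z)$ is minimal and all its projections are deterministic.

\subsection{Proof for Lemma \ref{Ltrap}}
\textbf{Construction:} The family $\cF$ is nonempty and proper. By connectedness there are intersecting channels $\alpha\in\cF$ and $\beta\in\cH\setminus\cF$. A state is a valuation of Boolean variables, each attached to a channel. There is a flag $y_\gamma$ on each $\gamma\in\cF$, a signal $x_\gamma$ on each $\gamma\in\cH$, a variable $u$ on $\alpha$, and a variable $z$ on $\beta$. All are initially $0$. The events are listed below, where $\gamma,\gamma'$ range over distinct intersecting channels in the third row.
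\begin{center}
\begin{tabular}{l|c|c|c}
event & owners & enabled if & effect\\ \hline
$\mathit{flag}_\gamma$, $\gamma\in\cF$ & $\gamma$ & $y_\gamma=0$ & $y_\gamma:=1$\\
$\mathit{emit}_\gamma$, $\gamma\in\cF$ & $\gamma$ & $y_\gamma=1$ & $x_\gamma:=1$\\
$\mathit{relay}_{\gamma\gamma'}$ & $\gamma'$ & $x_\gamma=1$ & $x_{\gamma'}:=1$\\
$\mathit{clear}_\gamma$, $\gamma\in\cH$ & $\gamma$ & $x_\gamma=1$ & $x_\gamma:=0$\\
$a$ & $\alpha$ & $u=0$ & $u:=1$\\
$b$ & $\alpha$ & $z=1$ & none\\
$h$ & $\beta$ & $u=0$ & $z:=1-z$\\
$h'$ & $\beta$ & $x_\beta=1$ & $z:=1-z$
\end{tabular}
\end{center}
An event writes only on its own channel. Its enabling condition reads one variable, whose channel intersects its own. Every channel carries an event.

\textbf{Reachable states:} These are exactly the valuations with $y\neq0$ or $x=0$. Indeed, flags are never reset, and no signal can appear before a flag is set. In the other direction, $h$ and $a$ produce any values of $z$ and $u$, and any flags can then be set. If one is set, $\mathit{emit}$ and $\mathit{relay}$ turn on all signals, because $\cH$ is connected. The events $\mathit{clear}$ then produce any $x$.

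\textbf{Local tasks:} Say that agent $i$ sees the variables on the channels of $\cH_i$. We claim that $q\sim_iq'$ exactly when $q$ and $q'$ agree on these variables. Hidden events do not change them, which gives one direction. For the other, we join an arbitrary state by hidden transitions to the valuation obtained by setting all unseen variables to $1$.

First set the unseen flags. There is at least one, since $\cF\not\subseteq\cH_i$. From now on $y\neq0$, so every valuation that we pass through is a reachable state. Next turn on each unseen signal that is off, by traversing its $\mathit{clear}$ transition backwards. If $u$ is unseen and equals $0$, execute $a$. If $z$ is unseen and equals $0$, then $x_\beta$ is also unseen and now equals $1$, so execute $h'$. This proves the claim.

The new values of the seen variables depend only on the event and on their old values. So $P_i$ is deterministic.

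\textbf{Strong decomposability:} Let $e$ be disabled at $q$. Some owner $i$ of $e$ sees the variable that $e$ reads, so $e$ is disabled throughout $[q]_i$. By Lemma \ref{Llocal}, $N$ is decomposable. The task is minimal, because knowing which of $\mathit{flag}_\gamma$, $\mathit{clear}_\gamma$, $a$ and $b$ are enabled determines all the variables.

\textbf{Unfaithfulness:} Let $\cH_B=\cF$, and let $q=\delta(q_0,a)$, in which $u=1$ and all other variables are $0$. The events hidden from $B$ are $h$, $h'$, and some events $\mathit{relay}$ and $\mathit{clear}$. They do not change $y$ or $u$. Every state of $[q]_B$ therefore has $y=0$ and $u=1$, and also $x=0$ because it is reachable. No hidden event is enabled at such a state, so $[q]_B=\{q\}$.

The string $hab$ belongs to the task, $b\in E_B$, and $p_B(ha)=a$. But $a$ can lead $P_B$ to $\{q\}$, which does not enable $b$. Hence $B$ is not faithful.

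\subsection{Proof for Lemma \ref{Lcap}}
Let $B$ and $C$ be decomposable and let $D=B\cap C\neq\emptyset$. Suppose that all owners of $e\in E_D$ that lie in $D$ allow $e$ at $q$. At most one owner lies outside $D$, and such an owner is missing from $B$ or from $C$. So we may assume that $B\cap o(e)=D\cap o(e)$. By Lemma \ref{Llocal}, $B$ allows $e$ at $q$. Since $[q]_B\subseteq[q]_D$, so does $D$. Thus $D$ satisfies (\ref{crit}).

\subsection{Proof for Lemma \ref{Lrule}}
\textbf{Construction:} The hub walks in a rooted directed graph $\Gamma$. For each $k\in V$, an edge $\mathit{call}_k$ leads from the root to a new vertex. Each rule $\rho=(I\Rightarrow J)$ has its own branch. The branch starts with a path from the root to a vertex $v_\rho$, with one edge $\mathit{wake}_k$ for each $k\in I\cup J$. From $v_\rho$ to a last vertex $t_\rho$ there is a direct edge $\mathit{poll}_i$ for each $i\in I$. There is also one path from $v_\rho$ to $t_\rho$, with one edge $\mathit{poll}_j$ for each $j\in J$. Different branches use different events, and we suppress the index $\rho$ on them. Agent $k$ is awake at the vertices that come after an edge $\mathit{wake}_k$.

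A state $(g,x)$ consists of a vertex $g$ and a bit $x_k$ for each agent awake at $g$. The initial state is the root. The transitions are as follows.
\begin{itemize}
\item The events $\mathit{call}_k$, $\mathit{wake}_k$ and $\mathit{poll}_k$ have owners $\{0,k\}$ and move $g$ along their edges. The event $\mathit{wake}_k$ creates the bit $x_k=0$, and $\mathit{poll}_k$ requires $x_k=1$.
\item The event $\mathit{set}_k$ of a branch is owned by $k$ alone. It changes $x_k$ from $0$ to $1$ at any vertex of that branch where $k$ is awake.
\item The event $b$ of a branch has owners $\{0\}\cup J$. It is a loop at the states $(t_\rho,x)$ with $x_J=0$.
\item For each vertex $g$, an event $\ell_g$ owned by the hub alone is a loop at all states $(g,x)$.
\end{itemize}
Properties 2 and 3 are immediate. The task is minimal, because the enabled events $\ell_g$ and $\mathit{set}_k$ determine the state. From the routes to $t_\rho$ we see that
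\begin{equation}\label{reach}
(t_\rho,x)\text{ is reachable}\iff x_I\ne0\ \text{ or }\ x_J=(1,\dots,1).
\end{equation}

\textbf{Local tasks:} Let $B=\{0\}\cup S$. The events hidden from $B$ are the $\mathit{set}_k$ with $k\notin S$, and they can always raise all bits outside $S$ to $1$. Hence
\begin{equation}\label{class}
(g,x)\sim_B(g',x')\iff g=g'\ \text{ and } x,x' \text{ agree on } S.
\end{equation}
For $S=\emptyset$, this shows that $P_0$ is $\Gamma$ with loops added, which is deterministic.

Let $k\in V$. The events $b$ label only loops. We show that for any other event of $E_k$, the targets of all its transitions lie in one class of $\sim_k$; then $P_k$ is deterministic. The event $\mathit{call}_k$ has one target. The targets of $\mathit{wake}_k$ have the same vertex and the same bit $x_k$, and are joined by setting the other bits. The same holds for $\mathit{poll}_k$. A target of $\mathit{set}_k$ is joined in this way to a state $(g,\mathbf 1)$ with all bits set, where $g$ is a vertex of the branch at which $k$ is awake. Every edge from such a vertex $g$ to a vertex $g'$, except $\mathit{poll}_k$, gives $(g,\mathbf 1)\sim_k(g',\mathbf 1)$. These vertices remain connected, ignoring directions, when $\mathit{poll}_k$ is removed, because there are two edge-disjoint routes from $v_\rho$ to $t_\rho$. So all targets of $\mathit{set}_k$ are equivalent.

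Events hidden from $k$ do not change whether $k$ is awake and, if so, in which branch and with which bit. These data are therefore constant on each class of $\sim_k$.

\textbf{Coalitions without the hub:} Let $i\ne j$ belong to $B\subseteq V$, and let $q=\delta(q_0,\mathit{call}_i)$. Then $[q]_B=\{q\}$, so $B$ does not allow $\mathit{call}_j$ at $q$. The only owner of this event in $B$ is $j$, and $j$ allows it because $q\sim_jq_0$. So $B$ violates (\ref{crit}).

\textbf{Coalitions with the hub:} Let $B=\{0\}\cup S$, where $S$ obeys all rules. Suppose that all owners of $e\in E_B$ in $B$ allow $e$ at $(g,x)$. We check that $B$ allows it.

If $e$ is $\mathit{call}_k$, $\mathit{wake}_k$ or a loop $\ell_{g'}$, the hub's permission shows that $e$ is enabled. If $e=\mathit{set}_k$, the permission of $k$ shows the same. If $e=\mathit{poll}_k$, then $g$ is the source of its edge. Either $k\in S$ and $x_k=1$, or $k\notin S$ and the bit can be set without leaving the class.

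Finally, let $e$ be the event $b$ of the rule $\rho=(I\Rightarrow J)$. Then $g=t_\rho$, and $x_j=0$ for all $j\in J\cap S$. If $J\cap S\neq\emptyset$, then (\ref{reach}) gives $x_I\neq0$. Otherwise $I\not\subseteq S$, and we can arrange $x_I\neq0$ by setting a hidden bit. In both cases, replace $x_J$ by $0$. By (\ref{reach}) and (\ref{class}) the result is a state of the same class, and it enables $b$. So $B$ is decomposable by Lemma \ref{Llocal}. In particular $N$ is decomposable, since $V$ obeys every rule.

Suppose instead that $S$ violates $\rho=(I\Rightarrow J)$. Consider the state $(t_\rho,x)$ with $x_I=0$ and $x_J=(1,\dots,1)$. Since $I\subseteq S$, its class is a singleton by (\ref{reach}) and (\ref{class}), and $B$ does not allow $b$ there. Since $J\cap S=\emptyset$, the only owner of $b$ in $B$ is the hub, which does allow it. So $B$ is not decomposable.

\subsection{Proof for Lemma \ref{Llang}}
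We now permit the hub to occur in rules. Replace each rule $I\Rightarrow J$ by $I\cup\{0\}\Rightarrow J$, and add $\{i,j\}\Rightarrow\{0\}$ for all distinct $i,j\in V$. The coalitions that obey the new rules are exactly the decomposable coalitions of $A_{\cR}$. Every new rule has at least two agents on its left side.

For a new rule $\rho=(I\Rightarrow J)$, take an event $g_\rho$ owned by all agents. Let $Z_\rho$ contain one event for each $i\in I$, with owners $\{i\}\cup J$. Let $L_\rho$ consist of the strings over $Z_\rho$ that repeat no event and omit at least one. The language
\[
L=\{\varepsilon\}\cup\bigcup_\rho g_\rho L_\rho
\]
is generated by a task with at most $1+\sum_\rho2^{|I|}$ states. Since every agent sees $g_\rho$, a coalition is separable for $L$ exactly when it is separable for every $L_\rho$.

If $Z_\rho\subseteq E_B$, then $p_B(L_\rho)=L_\rho$. Otherwise $p_B(L_\rho)$ consists of all repetition-free strings over $Z_\rho\cap E_B$. If $B$ meets $J$, then one of its members owns all of $Z_\rho$, and both $p_B(L_\rho)$ and ${\parallel_{i\in B}}\,p_i(L_\rho)$ equal $L_\rho$. If $B$ misses $J$, then no member owns all of $Z_\rho$, because $|I|\ge2$. The composition then consists of all repetition-free strings over $Z_\rho\cap E_B$, and it equals $p_B(L_\rho)$ exactly when $I\not\subseteq B$. So $B$ is separable for $L_\rho$ if and only if it obeys $\rho$.

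\end{document}
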